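# Minimax Optimal Iterate Averaging for Adjustable Regularization of Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting the iterates of one training run is a cheap substitute for retraining with many regularization parameters. Wu, Braverman and Yang (2020) extended this idea from least squares to $\alpha$-strongly convex, $\beta$-smooth losses. Their guarantee requires a regularization parameter $\lambda>\beta-\alpha$ and a constant learning rate in a narrow window. We give an averaging scheme for every $\lambda>0$, every $0\le\alpha<\beta$, and every non-summable learning rate schedule bounded by $2/(\alpha+\beta)$. It recovers the $\ell_2$-regularized solution up to an explicit, dimension-free relative error $\varepsilon_*(\alpha,\beta,\lambda)$.

This constant is exactly minimax. At learning rate $2/(\alpha+\beta)$, no function of the iterates, losses and gradients along the path does better, for any $\alpha,\beta,\lambda$. The same holds for all schedules in the limit $\beta\to\infty$. We also find the exact worst-case error of the original weights, bound their error by the variation of the Hessian, and extend our upper bound to stochastic gradients.

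## 1 Introduction

Choosing the strength of an $\ell_2$-regularizer usually takes one training run per candidate value. Neu and Rosasco (2018) observed that a single run is enough for least squares: a geometric average of the iterates of stochastic gradient descent (SGD) gives the ridge solution in expectation, and the ratio of the weights sets the regularization parameter.

Wu, Braverman and Yang (2020) carried this over to varying learning rates, preconditioning and momentum. Their most general result, Theorem 4 of that paper, concerns gradient descent (GD) on an $\alpha$-strongly convex, $\beta$-smooth loss. Write $\hat w_\lambda$ for the regularized solution. For a constant learning rate $\eta\in(\frac1{2\beta-\alpha},\frac1\beta)$ and for $\lambda>\beta-\alpha$, the theorem places the limiting average entrywise between $\hat w_{\lambda+\beta-\alpha}$ and $\hat w_{\lambda-\beta+\alpha}$. The condition on $\lambda$ means that the regularized problem has condition number below $2$. Moreover, the entrywise statement can fail in dimension two (Example 1).

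A related line of work compares individual GD iterates with regularized solutions. Suggala et al. (2018) bound their distance for strongly convex losses, and Paik et al. (2025) compare their penalized objective values. The best general relative bound we know is due to Wu, Bartlett, Telgarsky and Yu (2025). For convex losses, $\eta\le1/\beta$ and $\lambda=1/(\eta k)$, they prove $\|w_k-\hat w_\lambda\|\le\|w_k\|/\sqrt2$. Expanding the squares shows that this is equivalent to
$$\|w_k/2-\hat w_\lambda\|\le\|\hat w_\lambda\|/\sqrt2. \tag{1}$$
Path-following methods (e.g., Zhu and Liu, 2021) reach any accuracy, but they change the training run itself. This leaves the following question.

*How accurately can regularized solutions be recovered from one unregularized run, and which averaging scheme attains that accuracy?*

Our answer has four parts.

1. A rescaled geometric average has relative error at most an explicit $\varepsilon_*(\alpha,\beta,\lambda)$, for all $\lambda>0$ and for varying learning rates (Theorem 1). This is strictly below the constant in (1), and strictly below the error radius of Wu et al. (2020) wherever that radius is defined.

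2. The constant $\varepsilon_*$ is optimal among all ways of processing the path, including nonlinear and data-dependent ones (Theorem 2). The lower bound is exact for every $(\alpha,\beta,\lambda)$ at the classical learning rate $2/(\alpha+\beta)$. It is asymptotically exact for every schedule as $\beta\to\infty$.

3. We determine the exact worst-case error of the original weights. We also bound their error by the variation of the Hessian along the path, with no dependence on the condition number (Theorem 3).

4. The upper bound extends to SGD, with an additional term that vanishes with the learning rate (Theorem 4).

Our proofs view the average as the mean of a randomly stopped iterate. The weights tie the first two moments of this iterate to those of its image under a gradient step, and one Lipschitz inequality then locates $\hat w_\lambda$. Combining quadratic inequalities, and certifying tightness by interpolation, are ideas from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) and integral quadratic constraints (Lessard et al., 2016). For the lower bounds we build two losses with the same GD path and different regularized solutions.

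## 2 Preliminaries

For $0\le\alpha<\beta$, let $\mathcal F_{\alpha,\beta}$ be the class of $\alpha$-strongly convex functions $L:\mathbb R^d\to\mathbb R$ with $\beta$-Lipschitz gradient. The case $\alpha=0$ is plain convexity. For $\lambda>0$ set
$$F_\lambda(w)=L(w)+\tfrac\lambda2\|w\|^2,\qquad \hat w_\lambda=\arg\min F_\lambda ,$$
so that $\nabla L(\hat w_\lambda)=-\lambda\hat w_\lambda$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_M^2=u^\top Mu$. We use the constants
$$m=\frac{\alpha+\beta}2,\qquad h=\frac{2\alpha\beta}{\alpha+\beta},\qquad s=\frac{\beta-\alpha}{\beta+\alpha},\qquad \theta=\frac{\beta-\alpha}{\alpha+\beta+2\lambda}.$$
Here $m$ and $h$ are the arithmetic and harmonic means of $\alpha$ and $\beta$. Note that $h=m(1-s^2)$ and $\alpha=m(1-s)$.

**Gradient descent.** A deterministic schedule $(\eta_k)_{k\ge0}$ is *admissible* if $0<\eta_k\le1/m$ and $\sum_k\eta_k=\infty$. Put $t_k=\sum_{i<k}\eta_i$. The GD path is
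$$w_0=0,\qquad w_{k+1}=w_k-\eta_k\nabla L(w_k).$$

**Stochastic gradient descent.** The SGD path uses $\nabla L(w_k)+\xi_k$ in place of $\nabla L(w_k)$. The noise $\xi_k$ has conditional mean zero given the past, and $\mathbb E\|\xi_k\|^2\le\sigma^2$. We write $\bar\eta=\sup_k\eta_k$.

**Iterate averaging.** For $\nu>0$ define
$$q_k=\prod_{i<k}\frac1{1+\nu\eta_i},\qquad p_k=q_k-q_{k+1}=\nu\eta_kq_{k+1}.$$
The $p_k$ form a probability distribution. The average and its $N$-step truncation are
$$\tilde w_\nu=\sum_{k\ge0}p_kw_k,\qquad \tilde w_{\nu,N}=\sum_{k<N}p_kw_k+q_Nw_N .$$
Appendix A shows that the series converges. With $\nu=\lambda$ these are the weights of Wu et al. (2020), and $\tilde w_\lambda$ is the limit of their averaged path.

**Post-processing.** The *record* of a GD run is the sequence $(w_k,L(w_k),\nabla L(w_k))_{k\ge0}$. A *rule* $\Phi$ is any map from records to $\mathbb R^d$. It may depend on $\alpha,\beta,\lambda$ and the schedule. For a given schedule, the minimax relative error is
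$$\mathcal E=\inf_\Phi\ \sup_{L\in\mathcal F_{\alpha,\beta},\ \hat w_\lambda\ne0}\ \frac{\|\Phi(\text{record of }L)-\hat w_\lambda\|}{\|\hat w_\lambda\|}.$$

## 3 The optimal regularization obtainable from one path

### 3.1 The effect of a rescaled average of a GD path

For $\ell\in[h,m]$ define $\varepsilon(\ell)\ge0$ by
$$\varepsilon(\ell)^2=1-\frac{\ell\,(\lambda+\alpha)(\lambda+\beta)}{m\,(\ell+\lambda)^2}.$$
The right-hand side is smallest at $\ell_*$, the point of $[h,m]$ nearest to $\lambda$. We set $\varepsilon_*=\varepsilon(\ell_*)$. The table gives its value and defines our output $\bar w_\lambda$.

| Range of $\lambda$ | Output $\bar w_\lambda$ | Error $\varepsilon_*$ |
|---|---|---|
| $0<\lambda\le h$ | $\dfrac h{h+\lambda}\lim_k w_k$ | $\dfrac{\lambda(\beta-\alpha)}{2\alpha\beta+\lambda(\alpha+\beta)}$ |
| $h<\lambda<m$ | $\dfrac{m-h}{2(m-\lambda)}\,\tilde w_\nu$, with $\nu=\dfrac{m(\lambda-h)}{m-\lambda}$ | $\sqrt{\dfrac{(\lambda-\alpha)(\beta-\lambda)}{2\lambda(\alpha+\beta)}}$ |
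| $\lambda\ge m$ | $\dfrac{w_1}{\eta_0(m+\lambda)}$ | $\dfrac{\beta-\alpha}{\alpha+\beta+2\lambda}$ |

The first and last rows correspond to the limits $\nu\to0$ and $\nu\to\infty$ of the weights. The $N$-step output $\bar w_{\lambda,N}$ replaces $\lim_kw_k$ by $w_N$ and $\tilde w_\nu$ by $\tilde w_{\nu,N}$. It is a nonnegative combination of the stored iterates, with coefficients that do not depend on the data.

**Theorem 1 (The effect of a rescaled average of a GD path).** *Let $L\in\mathcal F_{\alpha,\beta}$ and run GD with any admissible schedule. For every $\lambda>0$:*

1. $\|\bar w_\lambda-\hat w_\lambda\|\le\varepsilon_*\|\hat w_\lambda\|$.
2. $\|\bar w_{\lambda,N}-\bar w_\lambda\|\le\lambda^{-1}\|\nabla L(0)\|\,e^{-\ell_*t_N/2}$ *for all $N\ge1$.*

See Appendix B.1 for the proof.

Comparing $\ell_*$ with the endpoints $m$ and $h$, and separately maximizing over $\lambda$, gives
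$$\varepsilon_*\le\min\Big\{\theta,\ \frac{s\lambda}{h+\lambda},\ \frac{\sqrt\beta-\sqrt\alpha}{\sqrt{2(\alpha+\beta)}}\Big\}. \tag{2}$$
From the table, $\varepsilon_*<1/\sqrt2$ for all parameters, which improves on (1). Unlike the constant in (1), $\varepsilon_*$ tends to zero when $\beta/\alpha\to1$, when $\lambda/\beta\to\infty$, and when $\lambda/\alpha\to0$.

**Remark 1.** Let $\lambda>\beta-\alpha$ and $\lambda_{1,2}=\lambda\pm(\beta-\alpha)$. The error radius in Theorem 4 of Wu et al. (2020) is $\frac12\|\hat w_{\lambda_2}-\hat w_{\lambda_1}\|$, measured from the midpoint of these two solutions. Our radius is smaller for every loss with $\hat w_\lambda\neq0$. Indeed, $\nabla F_{\lambda_1}(\hat w_{\lambda_2})=2(\beta-\alpha)\hat w_{\lambda_2}$, the function $F_{\lambda_1}$ is $(\beta+\lambda_1)$-smooth, and $\|\hat w_\lambda\|$ is nonincreasing in $\lambda$. Hence
$$\tfrac12\|\hat w_{\lambda_2}-\hat w_{\lambda_1}\|\ge\frac{\beta-\alpha}{\beta+\lambda_1}\|\hat w_\lambda\|>\theta\|\hat w_\lambda\|\ge\varepsilon_*\|\hat w_\lambda\|.$$

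### 3.2 The limits of any post-processing of a GD path

Theorem 1 says that $\mathcal E\le\varepsilon_*$ for every admissible schedule. The next theorem shows that this constant cannot be lowered for any $(\alpha,\beta,\lambda)$, even by signed weights, data-dependent weights or nonlinear rules.

**Theorem 2 (Minimax optimality).** *Let $d\ge2$, $0\le\alpha<\beta$ and $\lambda>0$, and let the schedule be admissible.*

1. *If $\eta_0=2/(\alpha+\beta)$, then $\mathcal E=\varepsilon_*$.*
2. *For any $\eta_0$, we have $\mathcal E\ge\theta\min\{1,\ \eta_0(m+\lambda)-1\}$. In particular, $\mathcal E=\varepsilon_*$ whenever $\eta_0(m+\lambda)\ge2$.*
3. *Let $d\ge3$ and fix $\alpha$ and $\lambda$. As $\beta\to\infty$, both $\mathcal E$ and $\varepsilon_*$ converge, uniformly over admissible schedules, to*
$$\varepsilon_\infty=\begin{cases}\lambda/(2\alpha+\lambda),&\lambda\le2\alpha,\\[2pt] \sqrt{(\lambda-\alpha)/(2\lambda)},&\lambda\ge2\alpha.\end{cases}$$

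See Appendix B.2 for the proof.

Part 3 shows that small learning rates do not remove the obstruction on ill-conditioned problems. It also shows that no rule recovers $\hat w_\lambda$ exactly on all strongly convex and smooth losses.

**Remark 2.** Part 2 applies inside the window $\frac1{2\beta-\alpha}<\eta<\frac1\beta$ of Wu et al. (2020). Suppose that $\lambda\ge2(\beta-\alpha)$. Then $\eta(m+\lambda)-1\ge\lambda/(4m+3\lambda)$. Also $m-h\le\lambda/4$, so (2) gives $\varepsilon_*\le\theta\min\{1,4\lambda/(3m)\}$. Therefore $\varepsilon_*/9\le\mathcal E\le\varepsilon_*$ in this range, and $\mathcal E=\varepsilon_*$ once $\lambda\ge2/\eta-m$.

### 3.3 The effect of the original weights

The unscaled average $\tilde w_\lambda$ can be computed without knowing $\alpha$ or $\beta$, and it is exact on quadratics. We give its worst-case error and show that the exactness is stable under perturbation of the Hessian.

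**Theorem 3 (The effect of the original weights).** *Let $L\in\mathcal F_{\alpha,\beta}$ and $\lambda>0$, and run GD with an admissible schedule.*

1. *We have*
$$\|\tilde w_\lambda-\hat w_\lambda\|\le\frac{2\lambda(\beta-\alpha)}{(\lambda+\alpha)(\alpha+\beta+2\lambda)}\,\|\hat w_\lambda\|.$$
*If $\eta_0=2/(\alpha+\beta)$, equality holds for a one-dimensional loss with $\hat w_\lambda\ne0$.*

2. *Suppose that $\eta_k\le1/\beta$ for all $k$ and that $L$ is $C^2$. Suppose that, for some $M\succ0$ and $\kappa\ge1$,*
$$M\preceq\nabla^2L(w)+\lambda I\preceq\kappa M$$
*on the closed convex hull of the path and $\hat w_\lambda$. Then*
$$\|\tilde w_\lambda-\hat w_\lambda\|\le2(\sqrt\kappa-1)\|\hat w_\lambda\|,\qquad F_\lambda(\tilde w_\lambda)-F_\lambda(\hat w_\lambda)\le2(\sqrt\kappa-1)^2\lambda\|\hat w_\lambda\|^2 .$$

See Appendix B.3 for the proof.

The matrix $M$ is used only in the analysis. Every quadratic has $\kappa=1$, however ill-conditioned it is, so part 2 contains the known identity $\tilde w_\lambda=\hat w_\lambda$ for least squares. The following example explains why our bounds are stated in norm.

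**Example 1 (The entrywise bound fails).** Let $L(w)=\frac12w^\top Hw-b^\top w$ on $\mathbb R^2$. Let $H$ have eigenvalue $\alpha=1$ on $(1,1)$ and eigenvalue $\beta=2$ on $(1,-1)$, and let $b=8(1,1)+15(1,-1)$. Then
$$\hat w_\lambda=\frac8{1+\lambda}(1,1)+\frac{15}{2+\lambda}(1,-1),$$
and the minimizer $(15.5,\,0.5)$ of $L$ is entrywise positive.

Take $\eta=2/5$ and $\lambda=2$, which is $\gamma=2/9$ in the notation of Wu et al. (2020). All hypotheses of their Theorem 4 hold, with $\lambda_1=3$ and $\lambda_2=1$. Both $\hat w_3$ and $\hat w_1$ have second coordinate $-1$. The limiting average is $\hat w_2$, whose second coordinate is $-13/12$. Their proof treats each coordinate as an autonomous one-dimensional iteration, which is not valid when the coordinates interact.

### 3.4 The effect of a rescaled average of an SGD path

**Theorem 4 (The effect of a rescaled average of an SGD path).** *Let $L\in\mathcal F_{\alpha,\beta}$ and run SGD with an admissible schedule. For $\lambda,\nu>0$ put*
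$$\ell_\nu=\frac{m(h+\nu)}{m+\nu},\qquad c_\nu=\frac{\ell_\nu}{\ell_\nu+\lambda}\Big(1+\frac\nu m\Big).$$
*Then*
$$\big(\mathbb E\|c_\nu\tilde w_\nu-\hat w_\lambda\|^2\big)^{1/2}\le\varepsilon(\ell_\nu)\|\hat w_\lambda\|+\sigma\sqrt{\bar\eta}\,\Big(\frac1{2\sqrt\lambda}+\frac{\sqrt\nu}{m+\lambda}\Big).$$

See Appendix B.4 for the proof.

As $\nu$ ranges over $(0,\infty)$, the value $\ell_\nu$ ranges over $(h,m)$, so $\inf_\nu\varepsilon(\ell_\nu)=\varepsilon_*$. For example, if $h<\lambda\le m/2$, the choice of $\nu$ in the table has $\ell_\nu=\lambda$ and $\nu\le2\lambda$. The bound is then at most $\varepsilon_*\|\hat w_\lambda\|+\sigma\sqrt{\bar\eta/\lambda}$.

## 4 Discussion

**Preconditioning.** The substitution $w\mapsto Q^{1/2}w$ turns GD with a fixed preconditioner $Q\succ0$ into plain GD. Our theorems therefore also apply to the regularizer $\frac12\|w\|_Q^2$, with strong convexity, smoothness and errors measured in $\|\cdot\|_Q$, and noise measured in $\|\cdot\|_{Q^{-1}}$.

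**Choosing between the schemes.** The output $\bar w_\lambda$ is designed for the worst case and is not exact on quadratics. The original average $\tilde w_\lambda$ is preferable when the Hessian varies little along the path. Without that property the difference can be large. For $\alpha=0$ and $\lambda/\beta\to0$, the worst-case relative error of $\tilde w_\lambda$ tends to $2$, which is worse than returning zero. That of $\bar w_\lambda$ tends to $1/\sqrt2$.

**What is not settled.** For a fixed finite $\beta$ and a small first learning rate, $\varepsilon_*$ is an upper bound on $\mathcal E$, and we do not determine $\mathcal E$ itself. We do not claim that the noise term in Theorem 4 is optimal, and we do not treat momentum.

## 5 Conclusions

One GD path on a smooth convex loss determines every $\ell_2$-regularized solution up to relative error $\varepsilon_*(\alpha,\beta,\lambda)$, and a rescaled geometric average attains this accuracy. No smaller constant is valid over all admissible schedules, however the path is processed.

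## A Technical lemmas

Throughout the appendices, write $\hat w=\hat w_\lambda$, $g_k=\nabla L(w_k)$, $u_k=w_k-\hat w$, and
$$a=\lambda/m,\qquad A=(1+a)^2-s^2=\frac{(\lambda+\alpha)(\lambda+\beta)}{m^2},\qquad T(w)=w-\frac{\nabla L(w)}m .$$
Then $\theta=s/(1+a)$, and $\hat w$ is the unique solution of $T(\hat w)=(1+a)\hat w$.

We use the standard fact that $T$, the gradient step of size $2/(\alpha+\beta)$, is $s$-Lipschitz. For $0<\eta\le1/m$ it follows that
$$I-\eta\nabla L=(1-\eta m)I+\eta mT\quad\text{is $(1-\alpha\eta)$-Lipschitz.} \tag{3}$$
Apply (3) to $w_k$ and $\hat w$, and use $\nabla L(\hat w)=-\lambda\hat w$. This gives
$$\|u_{k+1}\|\le(1-\alpha\eta_k)\|u_k\|+\eta_k\lambda\|\hat w\|+\eta_k\|\xi_k\|, \tag{4}$$
where $\xi_k=0$ for GD. Hence the $L^2$ norms of $w_k$, $g_k$ and $T(w_k)$ are $O(1+t_k)$. This verifies the growth condition in every use of the next lemma, which is a form of the summation by parts in Wu et al. (2020).

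**Lemma 1.** *Let $\nu>0$, and let $X_k$ be elements of a Banach space with $\|X_k\|=O((1+t_k)^2)$. Then $\sum_kp_kX_k$ converges absolutely, and*
$$\sum_{k\ge0}p_k\frac{X_{k+1}-X_k}{\eta_k}=\nu\Big(\sum_{k\ge0}p_kX_k-X_0\Big).$$

*Proof.* Since $\log(1+y)\ge y/(1+y)$, we have $q_k\le e^{-ct_k}$ with $c=\nu/(1+\nu/m)$. Thus $q_NX_N\to0$, and
$$\sum_kp_k(1+t_k)^2\le\nu\int_0^\infty(1+t)^2e^{-ct}\,dt<\infty .$$
The $N$th partial sum on the left of the claimed identity is
$$\nu\sum_{k<N}q_{k+1}(X_{k+1}-X_k)=\nu\Big(\sum_{k<N}p_kX_k+q_NX_N-X_0\Big). \tag{5}$$
Let $N\to\infty$. ∎

**Lemma 2.** *Consider a GD or SGD path with an admissible schedule. Let $\nu>0$ and $r=m/(m+\nu)$. Draw an index $J$ with law $(p_k)$, independently of the path, and set $W=w_J$ and $Z=T(W)$. Then*
$$\sum_kp_k(g_k+\xi_k)=-\nu\tilde w_\nu, \tag{6}$$
*and*
$$\mathbb EW=r\,\mathbb EZ,\qquad \mathbb E\|W\|^2\le r\,\mathbb E\|Z\|^2+\frac{\bar\eta\sigma^2}{m+\nu}.$$

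*Proof.* Lemma 1 with $X_k=w_k\in L^2$ gives (6). Taking expectations yields $\mathbb E\nabla L(W)=-\nu\,\mathbb EW$, that is, $\mathbb EZ=(1+\nu/m)\mathbb EW$.

Next take $X_k=\mathbb E\|w_k\|^2$. Since $\eta_k\le1/m$,
$$\frac{X_{k+1}-X_k}{\eta_k}=\mathbb E\big[-2\langle g_k,w_k\rangle+\eta_k\|g_k\|^2+\eta_k\|\xi_k\|^2\big]\le m\,\mathbb E\big[\|T(w_k)\|^2-\|w_k\|^2\big]+\bar\eta\sigma^2 .$$
Lemma 1 gives $\nu\,\mathbb E\|W\|^2\le m\,\mathbb E\|Z\|^2-m\,\mathbb E\|W\|^2+\bar\eta\sigma^2$. Rearranging proves the last claim. ∎

**Lemma 3.** *Let $r\in[0,1]$ with $D:=1-s^2r>0$, and let $V\ge0$. Let $W$ be a square-integrable random vector and $Z=T(W)$. Suppose that $\mathbb EW=r\,\mathbb EZ$ and $\mathbb E\|W\|^2\le r\,\mathbb E\|Z\|^2+V$. Then*
$$\mathbb E\Big\|\frac D{D+a}Z-\hat w\Big\|^2\le\varepsilon(mD)^2\|\hat w\|^2+\frac V{4a}.$$

*Proof.* The Lipschitz property of $T$ gives $\|Z-(1+a)\hat w\|^2\le s^2\|W-\hat w\|^2$. Expand both sides, take expectations and use the two hypotheses. Since $1+a-s^2r=D+a$, we obtain
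$$D\,\mathbb E\|Z\|^2-2(D+a)\langle\mathbb EZ,\hat w\rangle+A\|\hat w\|^2\le s^2V .$$
Multiply by $D/(D+a)^2$, which is at most $1/(4a)$, and complete the square:
$$\mathbb E\Big\|\frac D{D+a}Z-\hat w\Big\|^2\le\Big(1-\frac{DA}{(D+a)^2}\Big)\|\hat w\|^2+\frac V{4a}.$$
The coefficient of $\|\hat w\|^2$ equals $\varepsilon(mD)^2$. ∎

The lower bounds use the following extension theorem.

**Lemma 4 (Wells, 1973; see Azagra et al., 2018, Theorem 3.4).** *Let $E\subset\mathbb R^d$, $\psi:E\to\mathbb R$ and $G:E\to\mathbb R^d$. Suppose that for all $u,u'\in E$,*
$$\Big|\psi(u)-\psi(u')-\tfrac12\langle G(u)+G(u'),u-u'\rangle\Big|\le\tfrac14\|u-u'\|^2-\tfrac14\|G(u)-G(u')\|^2 .$$
*Then $\psi$ extends to a differentiable function on $\mathbb R^d$ whose gradient is $1$-Lipschitz and equals $G$ on $E$.*

## B Proofs of the theorems

### B.1 Proof of Theorem 1

**Accuracy.** We apply Lemma 3 with $V=0$, choosing $W$ and $r$ as follows.

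- If $\lambda\le h$, then $\alpha>0$. By (3), $w_k$ converges to the minimizer $w_*$ of $L$. Take $W=w_*$ and $r=1$. Then $Z=W$ and $mD=h$.
- If $h<\lambda<m$, take $W$ and $r$ from Lemma 2, with the value of $\nu$ in the table. Then $r=(m-\lambda)/(m-h)$ and $\mathbb EZ=\tilde w_\nu/r$. Since $ms^2=m-h$, we get $mD=\lambda$.
- If $\lambda\ge m$, take $W=0$ and $r=0$. Then $Z=w_1/(m\eta_0)$ and $mD=m$.

In each case the hypotheses of Lemma 3 hold, $mD=\ell_*$, and $\frac D{D+a}\mathbb EZ=\bar w_\lambda$. Jensen's inequality gives part 1.

**Truncation.** There is nothing to prove if $\lambda\ge m$. Otherwise $\ell_*\ge\lambda$. When $\lambda\le h$, set $\nu=0$, $r=1$ and $q_k=1$. In both remaining cases,
$$\bar w_{\lambda,N}=-\frac{\ell_*}{(\ell_*+\lambda)r}\sum_{k<N}q_{k+1}\eta_kg_k ,$$
by the GD update if $\nu=0$ and by (5) if $\nu>0$.

Applying (3) with $\eta=\eta_k$ to $w_{k+1}$ and $w_k$ gives $\|g_{k+1}\|\le(1-\alpha\eta_k)\|g_k\|$. Therefore
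$$q_k\|g_k\|-q_{k+1}\|g_{k+1}\|\ge(\nu+\alpha)\,q_{k+1}\eta_k\|g_k\| .$$
Moreover,
$$r(\nu+\alpha)=m(1-rs)\ge\tfrac m2(1-r^2s^2)\ge\tfrac m2(1-rs^2)=\ell_*/2 .$$
Summing over $k\ge N$, we find
$$\|\bar w_\lambda-\bar w_{\lambda,N}\|\le\frac{\ell_*\,q_N\|g_N\|}{(\ell_*+\lambda)\,r(\nu+\alpha)}\le\frac{q_N\|g_N\|}\lambda .$$
Finally, $1+\nu\eta_k\le1/r$, so
$$\frac{1-\alpha\eta_k}{1+\nu\eta_k}\le1-r(\nu+\alpha)\eta_k\le e^{-\ell_*\eta_k/2}.$$
Thus $q_N\|g_N\|\le\|g_0\|e^{-\ell_*t_N/2}$, which proves part 2. ∎

### B.2 Proof of Theorem 2

Theorem 1 gives $\mathcal E\le\varepsilon_*$, so only the lower bounds need proof.

Suppose that $L_+,L_-\in\mathcal F_{\alpha,\beta}$ have the same record and have regularized solutions $v_\pm=xe_1\pm ye_2$, where $y>0$. Any rule returns the same point for both losses, and that point is at distance at least $y$ from one of $v_\pm$. Hence
$$\mathcal E\ge\frac y{\sqrt{x^2+y^2}}. \tag{7}$$

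**A construction for parts 1 and 2.** Let $S=\{0\}\cup[m\eta_0,1]$. Given $v=xe_1+ye_2$ with $y>0$, put $\zeta=((1+a)v-e_1)/s$, and let $\zeta_1$ be its first coordinate. We claim that (7) holds provided that

- (i) $\|\zeta\|\le\|v-te_1\|$ for all $t\in S$;
- (ii) $|\zeta_1|\le|t-t'|/2$ for all distinct $t,t'\in S$.

On $E=\{v\}\cup\{te_1:t\in S\}$ define
$$\psi(v)=0,\quad G(v)=\zeta,\qquad \psi(te_1)=\tfrac12\langle\zeta,te_1-v\rangle,\quad G(te_1)=0 .$$
For a pair $(te_1,v)$, the left side of the condition in Lemma 4 vanishes, and the right side is nonnegative by (i). For a pair $(te_1,t'e_1)$, the condition is (ii). So we may extend $\psi$ and set
$$L_+(w)=\tfrac m2\|w-e_1\|^2-ms\,\psi(w).$$
Since $m(1-s)=\alpha$ and $m(1+s)=\beta$, we have $L_+\in\mathcal F_{\alpha,\beta}$. For this loss $T(v)=e_1+s\zeta=(1+a)v$, so its regularized solution is $v$.

Let $L_-$ be $L_+$ composed with the reflection of the second coordinate. At each point $te_1$ with $t\in S$, the two losses have the same value and the same gradient $m(t-1)e_1$. A GD step from such a point sends $t$ to $t+m\eta_k(1-t)$. Starting from $t=0$, both paths therefore stay in $\{te_1:t\in S\}$, and the records agree. This proves the claim.

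**Part 1.** Here $S=\{0,1\}$. Let $D=\ell_*/m$, the point of $[1-s^2,1]$ nearest to $a$. Choose $v$ with
$$x=\frac D{D+a},\qquad\|v\|^2=\frac DA .$$
Then $x^2/\|v\|^2=1-\varepsilon_*^2<1$. So such a $v$ exists with $y>0$, and $y/\|v\|=\varepsilon_*$.

Using $ax=D(1-x)$, we compute
$$\begin{aligned}s^2\big(\|v-te_1\|^2-\|\zeta\|^2\big)&=s^2t(t-2x)-A\|v\|^2+2(1+a)x-1\\&=s^2t(t-2x)+(1-D)(2x-1).\end{aligned}$$
This equals $(1-D)(2x-1)$ at $t=0$ and $(D-1+s^2)(1-2x)$ at $t=1$. There are three cases:

- if $D=a$, then $x=1/2$;
- if $D>a$, then $D=1-s^2$ and $x>1/2$;
- if $D<a$, then $D=1$ and $x<1/2$.

In each case both values are nonnegative, which is (i).

Next, $s\zeta_1=(1+a)x-1=-(1-D)(1-x)$. If $D=1$, this is zero. Otherwise $x\ge1/2$ and $1-D\le s^2$, so $|\zeta_1|\le s/2\le1/2$. This is (ii), and (7) gives $\mathcal E\ge\varepsilon_*$.

**Part 2.** Put $\omega=\min\{1,\eta_0(m+\lambda)-1\}$. We may assume that $\omega>0$. Choose
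$$x=\frac1{1+a},\qquad y=\frac{\theta\omega x}{\sqrt{1-\theta^2}} .$$
Then $\zeta_1=0$, so (ii) holds. The distance from $x$ to $S$ is $\min\{x,m\eta_0-x\}=\omega x$, and $\|\zeta\|^2=y^2/\theta^2=\omega^2x^2+y^2$. So (i) holds as well. By (7),
$$\mathcal E\ge\frac{\theta\omega}{\sqrt{1-\theta^2+\theta^2\omega^2}}\ge\theta\omega .$$
If $\omega=1$, then (2) gives $\mathcal E\ge\theta\ge\varepsilon_*$.

**Part 3.** As $\beta\to\infty$ we have $\ell_*\to\max\{2\alpha,\lambda\}$ and $(\lambda+\beta)/m\to2$. Hence $\varepsilon_*\to\varepsilon_\infty$.

Put $x_0=\alpha/(\alpha+\lambda)$, and fix $x,y$ with
$$\tfrac12<x<1,\qquad y>0,\qquad y^2<(x-x_0)(1-x). \tag{8}$$
Under (8), the ratio $y/\sqrt{x^2+y^2}$ comes arbitrarily close to $\varepsilon_\infty$. To see this, let $y^2$ approach its upper bound, with $x=2\alpha/(2\alpha+\lambda)$ if $\lambda<2\alpha$ and with $x\downarrow1/2$ otherwise. It therefore suffices to prove (7) for all sufficiently large $\beta$, with a threshold that does not depend on the schedule.

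We will make the path spiral around the segment $[v_-,v_+]$. Realizing such a curve as a convex gradient flow is in the spirit of Durand-Cartagena and Lemenant (2019). The construction below is self-contained.

*Step 1: a polygon.* Identify the span of $e_1,e_3$ with $\mathbb C$, with $e_1=1$. Since $(1-x)/x<1$ and $\cos^n(\pi/n)\to1$, there is an $n\ge3$ with
$$\rho:=\Big(\frac{1-x}x\Big)^{1/n}<\cos\frac\pi n .$$
Let $\chi=\rho e^{\mathrm i\pi/n}$ and $z_j=x-x\chi^j$ for $0\le j\le n$. Then $z_0=0$ and $z_n=e_1$. Let $\Gamma$ be the polygonal path through these points, with edges $\Delta_j=z_j-z_{j-1}$. Every point of $\Gamma$ is within distance $x$ of $xe_1$, and hence within distance $1$ of $e_1$.

We claim that for $1\le j\le n$,
$$\langle\Delta_j,z-z_j\rangle>0\qquad\text{for all }z\in\{z_{j+1},\dots,z_n,v_+,v_-\}. \tag{9}$$
We may replace $v_\pm$ by their projection $xe_1$ onto the plane. Dividing both vectors by the complex number $-x\chi^j$ preserves the sign of their inner product. After this division:

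- $\Delta_j$ becomes $1-\chi^{-1}$, which has negative real part and positive imaginary part;
- for $i>j$, $z_i-z_j$ becomes $\chi^{i-j}-1$, which has the same signs because $0<i-j<n$;
- $xe_1-z_j$ becomes $-1$.

This proves (9).

*Step 2: a convex function whose flow follows $\Gamma$.* Define
$$f_j(w)=c_j-K_j\langle\Delta_j,w-z_j\rangle,\qquad c_n=0,\qquad c_{j-1}=c_j+K_j\|\Delta_j\|^2 .$$
Thus $f_j(z_j)=c_j$ and $f_j(z_{j-1})=c_{j-1}$. Choose $K_n,K_{n-1},\dots,K_1>0$ in this order. By (9), we can take $K_j$ so large that $f_j<0$ at $z_{j+1},\dots,z_n,v_\pm$, and also $c_{j-1}\ge f_i(z_{j-1})$ for every $i>j$.

Let $f=\max\{0,f_1,\dots,f_n\}$. Then $f(z_j)=c_j$ for all $j$, so by convexity $f=f_j$ on the $j$th edge. Furthermore, $f(e_1)=0$, $f>0$ on $\Gamma\setminus\{e_1\}$, and $f=0$ near $v_\pm$.

Let $\gamma$ be the curve that starts at $0$ and runs along the $j$th edge with velocity $K_j\Delta_j$. It satisfies $-\dot\gamma\in\partial f(\gamma)$ almost everywhere and reaches $e_1$ at time $\tau_0=\sum_j1/K_j$.

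*Step 3: two modifications away from $\Gamma$.* Put
$$b_\pm=\alpha(e_1-v_\pm)-\lambda v_\pm,\qquad\varphi_\pm(w)=\big\langle b_\pm,\,w-\tfrac12(v_\pm+e_1)\big\rangle .$$
By (8),
$$\varphi_\pm(v_\pm)=-\varphi_\pm(e_1)=\tfrac{\alpha+\lambda}2\big((x-x_0)(1-x)-y^2\big)>0 .$$
Since $\varphi_\pm<0$ near $e_1$ and $f>0$ on the rest of $\Gamma$, there is a $K_0>0$ with $K_0f>\varphi_\pm$ on $\Gamma$. By compactness, this also holds on the open $2R$-neighborhood $\Gamma_{2R}$ of $\Gamma$, for some $R>0$.

For $K\ge K_0$ define
$$P_0=Kf,\qquad P_\pm=\max\{Kf,\varphi_\pm\}.$$
Since $f\ge0$, these three functions agree on $\Gamma_{2R}$, where $R$ does not depend on $K$. Also $P_\pm=\varphi_\pm$ near $v_\pm$. Let $\Lambda$ be a common Lipschitz constant of the three functions.

*Step 4: smoothing.* For a convex $\Lambda$-Lipschitz function $P$, let
$$P^\mu(w)=\min_z\Big\{P(z)+\frac{\|w-z\|^2}{2\mu}\Big\}$$
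be its Moreau envelope. We use its standard properties (Bauschke and Combettes, 2017). It is convex and $1/\mu$-smooth, has the same minimizers as $P$, and satisfies $P-\mu\Lambda^2/2\le P^\mu\le P$. The minimizing $z$ is within distance $\mu\Lambda$ of $w$, and $\nabla P^\mu(w)\in\partial P(z)$.

For $\bullet\in\{0,+,-\}$ set
$$L_\bullet(w)=P_\bullet^\mu(w)+\tfrac\alpha2\|w-e_1\|^2 .$$
The point $e_1$ minimizes $L_0$. If $\mu$ is small enough in terms of $K$, the three losses agree on $\Gamma_R$, and
$$\nabla L_\pm(v_\pm)=b_\pm+\alpha(v_\pm-e_1)=-\lambda v_\pm .$$
So $v_\pm$ is the regularized solution of $L_\pm$.

*Step 5: the GD path stays in $\Gamma_R$.* Let $\mathsf w(t)$ be the gradient flow of $L_0$ started at $0$. Let $\gamma_K(t)=\gamma(Kt)$ for $0\le t\le\tau:=\tau_0/K$, so that $-\dot\gamma_K\in\partial P_0(\gamma_K)$. The subgradient inequalities for $P_0^\mu$ and $P_0$ give
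$$\langle\nabla P_0^\mu(\mathsf w)+\dot\gamma_K,\ \mathsf w-\gamma_K\rangle\ge(P_0^\mu-P_0)(\mathsf w)+(P_0-P_0^\mu)(\gamma_K)\ge-\mu\Lambda^2/2 .$$
In addition, $\langle\mathsf w-e_1,\mathsf w-\gamma_K\rangle\ge-\|\gamma_K-e_1\|^2/4\ge-1/4$. Hence $\frac d{dt}\|\mathsf w-\gamma_K\|^2\le\mu\Lambda^2+\alpha/2$ almost everywhere, and
$$\|\mathsf w(t)-\gamma_K(t)\|^2\le(\mu\Lambda^2+\alpha/2)\,\tau_0/K\qquad(0\le t\le\tau).$$
Fix $K$ large and then $\mu$ small, so that Step 4 applies and the right side is below $R^2/4$. The three losses are now fixed, and they belong to $\mathcal F_{\alpha,\beta}$ for every $\beta\ge\alpha+1/\mu$.

GD on $L_0$ is Euler's method for a fixed Lipschitz vector field, with steps at most $2/\beta$. The standard error bound for Euler's method gives $\|w_k-\mathsf w(t_k)\|\le C/\beta$ whenever $t_k\le\tau$, with $C$ independent of $\beta$ and of the schedule. Let $N$ be the last index with $t_N\le\tau$, so that $\tau-t_N\le2/\beta$. For all large $\beta$ we then have $w_0,\dots,w_N\in\Gamma_R$ and $\|w_N-e_1\|<R$.

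By (3), later steps do not increase the distance to the minimizer $e_1$. The whole path therefore lies in the open set $\Gamma_R$, where the three losses agree. Thus $L_+$ and $L_-$ have the same record, and (7) follows. ∎

### B.3 Proof of Theorem 3

Here $\nu=\lambda$, so (6) reads
$$\sum_kp_k(g_k+\lambda w_k)=0. \tag{10}$$

**Part 1: the bound.** By (10), $\sum_kp_kT(w_k)=(1+a)\tilde w_\lambda$. Subtracting $T(\hat w)=(1+a)\hat w$ and using the Lipschitz property of $T$, we get
$$\|\tilde w_\lambda-\hat w\|\le\theta U,\qquad\text{where }U=\sum_kp_k\|u_k\| .$$
Lemma 1 with $X_k=\|u_k\|$, together with (4), gives $\lambda(U-\|\hat w\|)\le-\alpha U+\lambda\|\hat w\|$. Hence $U\le2\lambda\|\hat w\|/(\lambda+\alpha)$, which proves the bound.

**Part 1: equality.** Let $\eta_0=1/m$, and define $L$ on $\mathbb R$ by
$$L'(w)=-\lambda+\begin{cases}\beta(w-1),&w\le1,\\ \alpha(w-1),&w\ge1.\end{cases}$$
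Then $\hat w=1$, $u_0=-1$ and $u_1=(\lambda+\beta)/m-1>0$. By induction, $u_{k+1}=(1-\alpha\eta_k)u_k+\eta_k\lambda>0$ for all $k\ge1$. So (10) becomes
$$-(\lambda+\beta)p_0+(\lambda+\alpha)\sum_{k\ge1}p_ku_k=0 .$$
It follows that $\tilde w_\lambda-\hat w=p_0(\beta-\alpha)/(\lambda+\alpha)$. Since $p_0=\lambda/(m+\lambda)$, this equals the stated bound.

**Part 2.** Let $H_k=\int_0^1\nabla^2L(\hat w+tu_k)\,dt$ and $B_k=H_k+\lambda I$. Then
$$M\preceq B_k\preceq\kappa M,\qquad B_ku_k=g_k+\lambda w_k,\qquad u_{k+1}=(I-\eta_kH_k)u_k+\eta_k\lambda\hat w .$$
Since $0\preceq\eta_kH_k\preceq I$, we have $\|(I-\eta_kH_k)u_k\|^2\le\|u_k\|^2-\eta_k\|u_k\|_{H_k}^2$. With the convention $0/0=0$, this gives
$$\|u_{k+1}\|\le\|u_k\|-\eta_k\frac{\|u_k\|_{H_k}^2}{2\|u_k\|}+\eta_k\lambda\|\hat w\| .$$
Lemma 1 with $X_k=\|u_k\|$ now yields
$$\sum_kp_k\Big(\lambda\|u_k\|+\frac{\|u_k\|_{H_k}^2}{2\|u_k\|}\Big)\le2\lambda\|\hat w\| .$$
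The term in parentheses equals $\frac12\big(\lambda\|u_k\|+\|u_k\|_{B_k}^2/\|u_k\|\big)$, which is at least $\sqrt\lambda\,\|u_k\|_{B_k}$. Therefore
$$\sum_kp_k\|u_k\|_{B_k}\le2\sqrt\lambda\,\|\hat w\|. \tag{11}$$

Let $\tilde u=\tilde w_\lambda-\hat w$ and $C_k=M^{-1/2}B_kM^{-1/2}$. By (10), $\sum_kp_kB_ku_k=0$, so
$$\sqrt\kappa\,M^{1/2}\tilde u=\sum_kp_k(\sqrt\kappa\,I-C_k)M^{1/2}u_k .$$
Every eigenvalue $c$ of $C_k$ lies in $[1,\kappa]$, and hence satisfies
$$(\sqrt\kappa-c)^2-(\sqrt\kappa-1)^2c=(c-1)(c-\kappa)\le0 .$$
Thus $\|(\sqrt\kappa I-C_k)M^{1/2}u_k\|\le(\sqrt\kappa-1)\|u_k\|_{B_k}$. Combining this with (11),
$$\sqrt\kappa\,\|\tilde u\|_M\le2(\sqrt\kappa-1)\sqrt\lambda\,\|\hat w\| .$$
The first claim follows because $\kappa M\succeq\lambda I$. The second follows from $F_\lambda(\tilde w_\lambda)-F_\lambda(\hat w)\le\frac\kappa2\|\tilde u\|_M^2$. ∎

### B.4 Proof of Theorem 4

Take $W$, $Z$ and $r$ from Lemma 2. Then $D=1-s^2r$ satisfies $mD=\ell_\nu$, and Lemma 3 applies with $V=\bar\eta\sigma^2/m$. Let $\tilde z=\sum_kp_kT(w_k)$, the conditional mean of $Z$ given the path. By Jensen's inequality,
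$$\mathbb E\Big\|\frac{\ell_\nu}{\ell_\nu+\lambda}\tilde z-\hat w\Big\|^2\le\varepsilon(\ell_\nu)^2\|\hat w\|^2+\frac{\bar\eta\sigma^2}{4\lambda}. \tag{12}$$

Put $\tilde\xi=\sum_kp_k\xi_k$. By (6), $\tilde z=(1+\nu/m)\tilde w_\nu+\tilde\xi/m$. Hence
$$c_\nu\tilde w_\nu=\frac{\ell_\nu}{\ell_\nu+\lambda}\tilde z-\frac{\ell_\nu}{m(\ell_\nu+\lambda)}\tilde\xi .$$
Since $\ell_\nu\le m$, the coefficient of $\tilde\xi$ is at most $1/(m+\lambda)$ in absolute value. The $\xi_k$ are orthogonal in $L^2$, and $p_k\le\nu\bar\eta$, so
$$\mathbb E\|\tilde\xi\|^2\le\sigma^2\sum_kp_k^2\le\sigma^2\nu\bar\eta .$$
The theorem follows from (12) and the triangle inequality in $L^2$. ∎
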